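\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rev}{\mathrm{Revenue}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\rmax}{r_{\max}}

\title{A Short Regret Analysis of Product Ranking with Multiple Purchases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retailer who ranks products must often learn how consumers behave while selling to them. Xu, Zhang, Li, Zhang, Chen and Cui studied this problem for consumers with a random attention span and a random purchase budget. They showed that sorting by an index is optimal and that their MPB-UCB algorithms have $\tilde O(\sqrt T)$ regret. Their proof requires an exchange argument, a backward induction, and a recursive comparison of revenues under two sets of parameters. We replace all three by one identity: the expected revenue of any ranking is the expected index of the product at which the consumer leaves. The loss of a ranking is then bounded by the index error of one product, as in the usual analysis of UCB. We obtain self-contained proofs of the non-contextual and contextual regret theorems, for the same algorithms and under the same assumptions. The constants are explicit, and the non-contextual bound improves by a factor of $\sqrt N$, where $N$ is the number of products.
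\end{abstract}

\section{Introduction}
A consumer who browses a list of products may buy several of them before she runs out of attention or budget. Xu et al.~\cite{xu} modeled both limits by geometric random variables and found the ranking that maximizes revenue. Their main result is that the algorithm MPB-UCB learns to rank with regret $\tilde O(\sqrt T)$, both when all consumers are alike and when their behavior depends linearly on features \cite[Theorems 5.3 and 5.5]{xu}.

The difficulty is that products interact: a purchase near the top of the list makes every later product less likely to be seen. In particular, raising a purchase probability can lower the revenue of a fixed ranking. The proof in \cite{xu} deals with this in three stages. It expands the revenue over sets of purchases and exchanges adjacent products (Theorem 4.1 there). It shows by backward induction that optimistic parameters overestimate the revenue of the optimal ranking (Proposition C.1). Finally, it follows the estimation errors down the list by a further recursion (Proposition C.2).

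In this paper, we toss all of the consumer's coins in advance. They determine the set $X$ of products at which she would leave, and this set does not depend on the ranking. A ranking merely selects its first element $I$ of $X$, and its expected revenue turns out to be $\E[g_I]$, where $g_i$ is the index of product $i$. If the list is sorted by upper bounds $\tilde g_i\ge g_i$, then
\[
\max_{i\in X}g_i-g_I\le \tilde g_I-g_I .
\]
This inequality accounts for all interaction between products. What remains is a calculation for a single product and a standard sum of confidence widths.

Our contributions are the following.
\begin{itemize}
\item We derive the optimal ranking and the loss of an optimistic ranking from the same identity. There is no induction over positions, and revenue is never evaluated at estimated parameters.
\item We prove both regret theorems of \cite{xu} in full. The only concentration results we quote are Hoeffding's lemma and Hoeffding's inequality.
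\item We sharpen the non-contextual bound from order $N\sqrt{T\log T}$ to order $\sqrt{NT\log T}$, with the same dependence on the other parameters.
\end{itemize}

\section{Related Works}
\paragraph{Consumer choice models and index rules}
Sorting by the ratio of expected revenue to leaving probability goes back, in cascade models, at least to Aggarwal et al.~\cite{aggarwal} and Kempe and Mahdian~\cite{kempe}. Cao and Sun~\cite{cao} proved such a rule for a single purchase by an exchange argument, and interpreted the index as a conditional payoff. Chen et al.~\cite{chen} considered more general attention spans. Our revenue identity adapts a known device, in which rewards are amortized so that the optimal value becomes an expectation of indices. It is due to Weber~\cite{weber} for the Gittins index and to Kleinberg, Waggoner and Weyl~\cite{kww} for Pandora's box.

\paragraph{Online learning of rankings and indices}
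The only earlier proof of the two regret theorems that we know is the one in \cite{xu}. Its plan is to show that the optimistic value dominates the optimum and then to compare two values of the displayed list. This plan also appears in \cite{cao} and in the recent DP-UCB analysis of Kaluguri and Karamchandani~\cite{kaluguri}. General results on probabilistically triggered arms \cite{wang,liu} charge errors to observed arms, as we do. However, they take monotonicity and smoothness of the reward as hypotheses. Here the first fails for fixed rankings and the second has to be proved.

Two works are closest to our argument. Kleinberg, Niculescu-Mizil and Sharma~\cite{sleeping} compete with the best ordering of sleeping arms by playing the available arm with the highest upper confidence bound. Our set $X$ acts as a hidden set of available arms. Belloni, Chen and Wei~\cite[Theorem 1]{belloni} bound the regret of an optimistic Pandora policy by a reward error plus the index errors of the opened boxes. We charge only the product at which the consumer leaves, so that its leaving probability cancels the denominator of the index. Our statistical steps are standard ones from \cite{auer,abbasi,wen}, and we include their proofs.

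\section{Preliminaries}\label{sec:prelim}
The products are $[N]=\{1,\dots,N\}$. Product $i$ has a known revenue $r_i\in[0,\rmax]$, and a ranking $\sigma=(\sigma_1,\dots,\sigma_N)$ is an ordering of $[N]$.

\paragraph{Consumer choice model}
A consumer views the products in order and buys a viewed product $i$ with probability $\lambda_i$. She leaves after $V$ views, after $B$ purchases, or at the end of the list, whichever comes first. Here $P(V>k)=q^k$ and $P(B>k)=s^k$ for $k\ge0$. The purchase decisions, $V$ and $B$ are independent. We write $w=qs$, and we denote the expected revenue of $\sigma$ by $\Rev(\sigma)$.

\paragraph{The model in terms of coins}
A geometric variable counts independent trials up to the first failure. We may therefore test the attention span by a fresh trial after each view, and the budget by a fresh trial after each purchase. Independently of the past, the consumer is willing to continue with probability $q$ after declining a product and with probability $w$ after buying it.

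Thus we may attach to each product $i$ three Bernoulli \emph{coins} $\gamma_i,\eta_i,\mu_i$ with means $\lambda_i,q,w$, all $3N$ of them independent. On viewing $i$, the consumer buys it if $\gamma_i=1$. Her \emph{continuation coin} is $\mu_i$ if she buys and $\eta_i$ otherwise, and she leaves if it shows $0$. Let $X$ be the set of all products, viewed or not, whose continuation coin shows $0$. Products belong to $X$ independently, with probabilities
\begin{equation}\label{eq:p}
p_i=(1-\lambda_i)(1-q)+\lambda_i(1-w)=1-q+q(1-s)\lambda_i .
\end{equation}

\paragraph{Basic assumption}
As in \cite{xu}, the expected attention span is bounded.
\begin{assumption}\label{as:q}
Every consumer has $q\le1-\epsilon_Q$, where $\epsilon_Q\in(0,1]$ is known.
\end{assumption}

\section{Optimal Ranking Policy with Known Parameters}
The \emph{index} of product $i$ is
\begin{equation}\label{eq:g}
g_i=\frac{\lambda_ir_i}{p_i}=\frac{r_i}{(1/\lambda_i-1)(1-q)+(1-w)},
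\end{equation}
where the last expression is read as $0$ if $\lambda_i=0$. That expression shows that $g_i$ is nondecreasing in each of $\lambda_i$, $q$ and $w$. It also shows that $g_i\le\rmax/\epsilon_Q$ whenever $w\le1-\epsilon_Q$.

Given a ranking $\sigma$, let $I$ be its first product in $X$. If $X$ is empty, we put $I=0$, give this dummy product index $0$, and take maxima over $X$ to be $0$.

\begin{theorem}\label{thm:offline}
Under Assumption~\ref{as:q}, every ranking satisfies $\Rev(\sigma)=\E[g_I]$. Any ranking $\sigma^*$ in nonincreasing order of index is optimal, and
\[
\Rev(\sigma^*)=\E\Big[\max_{i\in X}g_i\Big]\le\frac{\rmax}{\epsilon_Q}.
\]
If $p_i<1$ for all $i$, no other ranking is optimal.
\end{theorem}

\begin{remark}
This recovers the ranking rule of \cite[Theorem 4.1]{xu}. The last condition holds whenever $q,s>0$. Some such condition is needed, since the order behind a product with $p_i=1$ is irrelevant. The regret analysis does not use it.
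\end{remark}

\section{Learning the Ranking Policy Online}
In each round $t=1,\dots,T$ a new consumer arrives, with fresh coins and unknown parameters $\lambda_{t,1},\dots,\lambda_{t,N},q_t$ and $w_t=q_ts_t$. For every product she views, the retailer observes the purchase coin and the continuation coin. The \emph{loss} in a round is $\Rev(\sigma^*)-\Rev(\sigma)$ for that consumer, where $\sigma$ is the displayed ranking. The regret $\Reg_T$ is the sum of the $T$ losses.

\paragraph{Algorithm}
Both algorithms of \cite{xu} have the form of Algorithm~\ref{alg}, in which $\Proj_J$ denotes projection onto the interval $J$. They differ only in the estimates and radii, which are specified in Sections~\ref{sec:non} and~\ref{sec:con}.

\begin{algorithm}[ht]
\caption{MPB-UCB \cite{xu}, round $t$ (subscript $t$ omitted)}\label{alg}
For each of the $N+2$ parameters $\theta$ in the list $\lambda_1,\dots,\lambda_N,q,w$, form an estimate $\hat\theta$ and a radius $b(\theta)\in[0,\infty]$ from the feedback of earlier rounds.

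Set $\tilde\lambda_i=\Proj_{[0,1]}(\hat\lambda_i+b(\lambda_i))$, \ $\tilde q=\Proj_{[0,1-\epsilon_Q]}(\hat q+b(q))$, \ $\tilde w=\Proj_{[0,\tilde q]}(\hat w+b(w))$.

Compute $\tilde p_i$ and $\tilde g_i$ from $\tilde\lambda_i,\tilde q,\tilde w$ by Equations~\eqref{eq:p} and~\eqref{eq:g}.

Display the products in nonincreasing order of $\tilde g_i$, breaking ties arbitrarily.
\end{algorithm}

\paragraph{Notation for estimation errors}
Let $\xi_t$ be the event that $|\hat\theta-\theta|\le b(\theta)$ for all $N+2$ parameters in round $t$, and let $\bar\xi_t$ be its complement. The \emph{width} of a coin for the parameter $\theta$ is $\omega(\theta)=\min\{1,2b(\theta)\}$, evaluated in the round of that coin. Let $Z^\Lambda$, $Z^Q$ and $Z^W$ be the total widths of the coins of types $\gamma$, $\eta$ and $\mu$ that are observed in rounds $1,\dots,T$.

\begin{proposition}\label{prop:key}
Under Assumption~\ref{as:q}, for any choice of estimates and radii, Algorithm~\ref{alg} satisfies
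\[
\E[\Reg_T]\le\frac{\rmax}{\epsilon_Q}\Big(\sum_{t=1}^TP(\bar\xi_t)+\E\big[\epsilon_QZ^\Lambda+Z^Q+Z^W\big]\Big).
\]
\end{proposition}

\subsection{Non-contextual Setting}\label{sec:non}
Here the parameters are the same in every round.

\subsubsection{Estimation of Parameters}
Suppose that $n$ coins for the parameter $\theta$ were observed in the first $t$ rounds. In round $t+1$, the estimate $\hat\theta$ is their average and the radius is $b(\theta)=\sqrt{2\log t/n}$. If $n=0$, we take $\hat\theta=0$ and $b(\theta)=\infty$, which gives the initialization of \cite[Algorithm 1]{xu}.

\subsubsection{Regret Analysis}
\begin{theorem}\label{thm:non}
Under Assumption~\ref{as:q}, for every $T\ge2$, non-contextual MPB-UCB satisfies
\[
\E[\Reg_T]\le22\,\frac{\rmax}{\epsilon_Q}\sqrt{NT\log T}.
\]
\end{theorem}

\begin{remark}
Since $\sqrt N\le N$, this implies the bound $C(\rmax/\epsilon_Q)N\sqrt{T\log T}$ of \cite[Theorem 5.3]{xu}.
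\end{remark}

\subsection{Contextual Setting}\label{sec:con}
Here the retailer sees features $x_t\in\R^{m_x}$ and $y_{t,1},\dots,y_{t,N}\in\R^{m_y}$ at the start of round $t$. The sequence of features is fixed but arbitrary. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A=\sqrt{v^\top Av}$.

\begin{assumption}\label{as:lin}
All features have norm at most $1$. There are vectors $\beta^\Lambda,\beta^Q,\beta^S$ of norm at most $U$ such that $\lambda_{t,i}=y_{t,i}^\top\beta^\Lambda$, $q_t=x_t^\top\beta^Q$ and $s_t=x_t^\top\beta^S$.
\end{assumption}

\subsubsection{Estimation of Parameters}
The algorithm runs one ridge regression for each type of coin:
\[
\begin{array}{c|cccc}
\text{coin}&\text{feature }v&\text{coefficient }\beta&\text{dimension }m&\text{regularizer }\alpha>0\\\hline
\gamma_i&y_{t,i}&\beta^\Lambda&m_y&\alpha_\Lambda\\
\eta_i&x_t&\beta^Q&m_x&\alpha_Q\\
\mu_i&\mathrm{vec}(x_tx_t^\top)&\mathrm{vec}(\beta^Q(\beta^S)^\top)&m_x^2&\alpha_W
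\end{array}
\]
In each row the coin has mean $v^\top\beta$, with $\|v\|\le1$ and $\|\beta\|\le(U+1)^2$, and at most $N$ coins are observed per round. So the three rows can be treated alike. Fix one, and let the sums below run over its coins $c$ observed in the first $t$ rounds, with their features $v$. Put
\begin{gather*}
\Sigma_t=\alpha\mathbf I_m+\sum vv^\top,\qquad \hat\beta_t=\Sigma_t^{-1}\sum cv,\\
L_t=m\log\Big(1+\frac{tN}{m\alpha}\Big),\qquad \tau_t=\frac12\sqrt{L_t+4\log t}+\sqrt\alpha\,(U+1)^2 .
\end{gather*}
In round $t+1$, a parameter with feature $v$ has estimate $v^\top\hat\beta_t$ and radius $\tau_t\|v\|_{\Sigma_t^{-1}}$. This is \cite[Algorithm 2]{xu}. The formula leaves $\tau_0$ undefined, and we take $\tau_0=0$. All indices then tie in round $1$, so every choice of first ranking is covered.

The next statement is the fixed-time case of the confidence bound of Abbasi-Yadkori et al.~\cite{abbasi}.

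\begin{proposition}\label{prop:ridge}
Under Assumption~\ref{as:lin}, for each regression and each $t\ge1$, we have $\|\hat\beta_t-\beta\|_{\Sigma_t}\le\tau_t$ with probability at least $1-t^{-2}$.
\end{proposition}

\subsubsection{Regret Analysis}
\begin{theorem}\label{thm:con}
Under Assumptions~\ref{as:q} and~\ref{as:lin}, for every $T\ge2$, contextual MPB-UCB satisfies
\[
\E[\Reg_T]\le5\,\frac{\rmax}{\epsilon_Q}\Big(\chi(T,m_y,\alpha_\Lambda)+\chi(T,m_x,\alpha_Q)+\chi(T,m_x^2,\alpha_W)\Big),
\]
where, with $\tau_T$ and $L_T$ computed from $m$ and $\alpha$,
\[
\chi(T,m,\alpha)=\tau_T\sqrt{\frac{TN^2L_T}{\alpha\log(1+\alpha^{-1})}} .
\]
\end{theorem}

\begin{remark}
This is \cite[Theorem 5.5]{xu} with $C=5$. The function $\chi$ is the same, and all positive regularizers are allowed.
\end{remark}

\section{Conclusion}
In the multiple-purchase model, a ranking earns in expectation the index of the product at which the consumer leaves. Since the index is monotone in the unknown parameters, MPB-UCB can be analyzed as a rule that picks the highest upper confidence bound from a random set. The optimal ranking and both regret theorems follow from this description.

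\appendix
\section{Limitations}
Like the original analysis, ours needs the attention span and the budget to be geometric. This is what allows the coins to be attached to products. We do not claim that the dependence on $N$, $\epsilon_Q$ or the dimensions is optimal.

\section{Proofs}
We use two facts from \cite{hoeffding} about Bernoulli coins $c$ of mean $\theta$. Hoeffding's lemma states that $\E[e^{a(c-\theta)}]\le e^{a^2/8}$ for all real $a$. Hoeffding's inequality states that the average of $n$ independent such coins differs from $\theta$ by more than $b$ with probability at most $2e^{-2nb^2}$.

\subsection{Proof of Theorem~\ref{thm:offline}}
\begin{proof}
Let $\pi_i$ be the probability that product $i$ is viewed under $\sigma$. Whether $i$ is viewed depends only on the coins of the products ahead of it, so it is independent of the coins of $i$. Hence $i$ is bought with probability $\pi_i\lambda_i$, and
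\begin{equation}\label{eq:exit}
P(I=i)=P(i\text{ is viewed and }i\in X)=\pi_ip_i .
\end{equation}
It follows that
\[
\Rev(\sigma)=\sum_i\pi_i\lambda_ir_i=\sum_i\pi_ip_ig_i=\E[g_I]\le\E\Big[\max_{i\in X}g_i\Big]\le\frac{\rmax}{\epsilon_Q}.
\]
The expected maximum does not depend on $\sigma$, and a ranking sorted by index attains it. Conversely, if $i$ precedes $j$ and $g_i<g_j$, then $g_I$ falls short of the maximum on the event $X=\{i,j\}$. This event has positive probability when all $p_k<1$, since always $p_k\ge\epsilon_Q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}
\begin{proof}
Fix a round $t$ and condition on the past and on the displayed ranking. This determines whether $\xi_t$ holds and does not affect the current coins. If $\xi_t$ fails, the loss is at most $\rmax/\epsilon_Q$ by Theorem~\ref{thm:offline}.

Suppose $\xi_t$ holds. Each true parameter lies in its projection interval; for $w$, this is because $w\le q\le\tilde q$. Therefore $0\le\tilde\theta-\theta\le\omega(\theta)$ for every parameter, and Equation~\eqref{eq:g} gives $g_i\le\tilde g_i\le\rmax/\epsilon_Q$. The list is sorted by $\tilde g$, so $\max_{i\in X}g_i\le\max_{i\in X}\tilde g_i=\tilde g_I$, where $\tilde g_0=0$. By Theorem~\ref{thm:offline} and Equation~\eqref{eq:exit}, the loss is
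\begin{equation}\label{eq:ucb}
\E\Big[\max_{i\in X}g_i-g_I\Big]\le\E[\tilde g_I-g_I]=\sum_i\pi_i\,p_i(\tilde g_i-g_i).
\end{equation}
Since $\tilde\lambda_i\ge\lambda_i$ and $\tilde w\le\tilde q$, we have $\tilde p_i\ge(1-\lambda_i)(1-\tilde q)+\lambda_i(1-\tilde w)$. Hence
\begin{align*}
p_i(\tilde g_i-g_i)&=r_i(\tilde\lambda_i-\lambda_i)+\tilde g_i(p_i-\tilde p_i)\\
&\le\frac{\rmax}{\epsilon_Q}\Big(\epsilon_Q\,\omega(\lambda_i)+(1-\lambda_i)\,\omega(q)+\lambda_i\,\omega(w)\Big).
\end{align*}
Insert this into Equation~\eqref{eq:ucb}. The factors $\pi_i$, $\pi_i(1-\lambda_i)$ and $\pi_i\lambda_i$ are exactly the probabilities that $\gamma_i$, $\eta_i$ and $\mu_i$ are observed. Taking expectations and summing over $t$ proves the proposition.
\end{proof}

\begin{remark}
The estimators of \cite{xu} use the continuation coin at every viewed position, including position $N$. A retailer who cannot see that last coin may omit it, and all our bounds still hold. Indeed, if $I=\sigma_N$ then $X=\{I\}$ and $\max_{i\in X}g_i=g_I$. So the term $i=\sigma_N$ can be deleted from Equation~\eqref{eq:ucb}, and the proofs below are unchanged.
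\end{remark}

\subsection{Proof of Theorem~\ref{thm:non}}
\begin{proof}
\emph{Failure probabilities.}
Whether a coin is observed is decided by earlier coins. The successive observations of a parameter may therefore be read off a fixed i.i.d.\ sequence. After $t$ rounds, their number $n$ is at most $t$ for each $\lambda_i$ and at most $Nt$ for $q$ and for $w$. Hoeffding's inequality and a union bound over these $3Nt$ pairs $(\theta,n)$ give $P(\bar\xi_{t+1})\le3Nt\cdot2t^{-4}$. As $\xi_1$ always holds, $\sum_tP(\bar\xi_t)\le8N$.

\emph{Widths.}
Suppose a parameter is observed $M$ times in all and at most $K$ times per round. Its $j$-th observation occurs in a round that starts with at least $j-K$ observations. So its total width is at most
\[
K+\sum_{n=1}^M2\sqrt{\frac{2\log T}{n}}\le K+6\sqrt{M\log T}.
\]
For $q$ and $w$ we have $K=N$ and $M\le NT$. For $\lambda_i$ we have $K=1$, and the counts $M_i$ satisfy $\E[\sum_iM_i]\le T\,\E[V]\le T/\epsilon_Q$. Cauchy--Schwarz then gives $\E[\sum_i\sqrt{M_i}]\le\sqrt{NT/\epsilon_Q}$. Thus each of $\epsilon_QZ^\Lambda$, $Z^Q$ and $Z^W$ has expectation at most $N+6\sqrt{NT\log T}$.

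Proposition~\ref{prop:key} and the trivial bound $\Reg_T\le T\rmax/\epsilon_Q$ now yield
\[
\E[\Reg_T]\le\frac{\rmax}{\epsilon_Q}\Big(\min\{T,11N\}+18\sqrt{NT\log T}\Big).
\]
Finally, $\min\{T,11N\}\le\sqrt{11NT}\le4\sqrt{NT\log T}$, because $16\log2>11$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ridge}}
\begin{proof}
We use the method of mixtures, as in \cite{abbasi}. The trace of $\Sigma_t$ is at most $m\alpha+tN$, so the AM--GM inequality gives
\begin{equation}\label{eq:det}
\det\Sigma_t\le\alpha^me^{L_t}.
\end{equation}
Let $S=\sum(c-v^\top\beta)v$, summed over the coins of this regression observed in the first $t$ rounds. Whether a coin is observed is decided by earlier coins, so we can apply Hoeffding's lemma conditionally, one coin at a time. For every $u\in\R^m$ this gives $\E[\exp(u^\top S-\frac18\sum(u^\top v)^2)]\le1$, that is,
\[
\E\big[\exp\big(u^\top S-\tfrac18\|u\|_{\Sigma_t}^2\big)\big]\le\exp\big(-\tfrac\alpha8\|u\|^2\big).
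\]
Integrating both sides over $u\in\R^m$ and cancelling $(8\pi)^{m/2}$, we obtain
\[
\E\big[(\det\Sigma_t)^{-1/2}\exp\big(2\|S\|_{\Sigma_t^{-1}}^2\big)\big]\le\alpha^{-m/2}.
\]
By Equation~\eqref{eq:det} and Markov's inequality, $\|S\|_{\Sigma_t^{-1}}\le\frac12\sqrt{L_t+4\log t}$ with probability at least $1-t^{-2}$. On this event, the identity $\hat\beta_t-\beta=\Sigma_t^{-1}(S-\alpha\beta)$ gives $\|\hat\beta_t-\beta\|_{\Sigma_t}\le\|S\|_{\Sigma_t^{-1}}+\sqrt\alpha\,\|\beta\|\le\tau_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:con}}
\begin{proof}
\emph{Failure probabilities.}
Since $|v^\top(\hat\beta_t-\beta)|\le\|v\|_{\Sigma_t^{-1}}\|\hat\beta_t-\beta\|_{\Sigma_t}$ for all $v$, Proposition~\ref{prop:ridge} gives $P(\bar\xi_{t+1})\le3t^{-2}$ for $t\ge1$. Hence $\sum_tP(\bar\xi_t)\le1+\pi^2/2\le6$.

\emph{Widths.}
Fix one regression, with total width $Z$, and write $\chi=\chi(T,m,\alpha)$. Let $h_t$ be the largest value of $\min\{1,\|v\|_{\Sigma_{t-1}^{-1}}\}$ over its coins observed in round $t$, or $0$ if there are none. Because $\tau_T\ge\max\{\tau_{t-1},1/2\}$, each of these at most $N$ coins has width at most $2\tau_Th_t$. Keeping only the maximizing feature $v$ (or $v=0$) in the update of $\Sigma_{t-1}$ shows that
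\[
\det\Sigma_t\ge\det(\Sigma_{t-1}+vv^\top)\ge(1+h_t^2)\det\Sigma_{t-1}\ge e^{h_t^2/2}\det\Sigma_{t-1}.
\]
Equation~\eqref{eq:det} therefore gives $\sum_th_t^2\le2L_T$. By Cauchy--Schwarz and $\alpha\log(1+\alpha^{-1})\le1$,
\[
Z\le2\tau_TN\sum_{t=1}^Th_t\le2\tau_TN\sqrt{2TL_T}\le3\chi .
\]
Also $\chi\ge1$, since $\tau_T\ge\sqrt\alpha$ and, by Bernoulli's inequality, $L_T\ge\log(1+\alpha^{-1})$. Summing over the three regressions, the bracket in Proposition~\ref{prop:key} is at most $6+3\sum\chi\le5\sum\chi$.
\end{proof}

\end{document}
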